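# Exact Optimality Regions for Uniform and Nearly Uniform Sensor Placement in Intruder Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intruder occupies one of $N$ equally likely points, which are watched by $M$ identical, conditionally independent binary sensors. Malik, Martins and Swami proved that for $M=N$ the uniform placement is never strictly optimal, because $(2,1,\dots,1,0)$ does at least as well. For detection and false alarm probabilities $0<P_F<P_D<1$, we compare both placements with all others. If $M=kN$ for any integer $k\ge1$, the uniform placement is strictly suboptimal unless $N=2$ and $P_D+P_F=1$. If $M=N\ge4$, then $(2,1,\dots,1,0)$ is optimal exactly when $2(1-P_F)^{N-3}\ge\max\{P_D,1-P_F\}$. If $2\le M<N$, putting the sensors at distinct points is optimal exactly when $2(1-P_F)^{M-1}\ge\max\{P_D,1-P_F\}$. For fixed $P_D,P_F$ and $M\to\infty$ with $M=O(N)$, we find the optimal success probability to second order. We also disprove the majorization conjecture of Malik, Martins and Swami for all sufficiently large $M$ and all $N\ge M$.

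## I. Introduction

Locating an intruder with unreliable sensors combines a detection problem with a resource allocation problem. Spreading the sensors out covers more points, while grouping them protects against false alarms. For identical sensors and a uniformly located intruder, the possible designs are integer partitions of the number of sensors, and there are too many to compare directly.

Malik, Martins and Swami [1] studied this problem for $M\le N$ binary sensors. Their main result [1, Theorem 4.1] is that the uniform placement is never strictly optimal when $M=N$. They prove by induction that $(2,1,\dots,1,0)$ is at least as good, with a lower bound on the difference when $P_D+P_F\le1$. This leaves open when that competitor is itself optimal, which they work out by enumeration for $M=N=4$. For $M<N$ they observe that the uniform placement is strictly optimal for sufficiently accurate sensors. They also conjecture that, for each $(M,N)$, the optimal placements can be chosen to form a chain under majorization.

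The case without false alarms is the whereabouts search of Tognetti [2] and Kadane [3], in which an optimal plan leaves one point unsearched. Other related work treats error exponents for a fixed number of hypotheses [4], adaptive search [5], and optimal decisions after one noisy test of every point [6]. We know of no later improvement of the theorem in [1], and of no resolution of the conjecture.

Our main result, Theorem 4.1, makes the theorem of [1] strict, apart from one exceptional family, and extends it to every multiple $M=kN$. It also gives the exact optimality region of $(2,1,\dots,1,0)$ for every $M=N\ge4$, and of the uniform placement for every $2\le M<N$. Theorem 4.2 shows that, for fixed $k,P_D,P_F$ and large $N$, the uniform placement of $kN$ sensors loses a factor of order $N/\ln N$ in success probability. Theorem 5.2 shows that, for large $M\le N$, every set of optimal placements has at least a constant times $\sqrt M$ pairwise incomparable members.

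Two ideas have known antecedents. The redundancy of one sensor in Theorem 4.1(a) is a nonadaptive instance of the curtailment principle of Bechhofer and Kulkarni [7]. The threshold argument and the leading constant in Theorem 4.2 are those familiar from pulse position coding and capacity per unit cost [8].

**Notation:**

- We write $p=P_D$, $q=P_F$, $\bar q=1-q$ and $\kappa=\max\{p,\bar q\}$.
- The likelihood ratios of an alarm and of a silence are $a=p/q$ and $b=(1-p)/\bar q$.
- In a placement, exponents denote repetition and zeros may be omitted. Thus $(2,1^3)=(2,1,1,1,0,\dots,0)$.
- We write $x^+=\max\{x,0\}$, and $E[Z;\mathcal A]$ for the expectation of $Z$ restricted to the event $\mathcal A$.

Sections II and III give the preliminaries and the model. Section IV proves the main theorem and quantifies the loss from uniform placement. Section V treats majorization. Sections VI and VII contain examples and conclusions.

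## II. Technical Preliminaries

*Definition 2.1:* **(Placement)** A placement $v=(v_1,\dots,v_N)$ is a nonincreasing vector of nonnegative integers with sum $M$. The sensors at one occupied point form a *block*. A block of size one is a *singleton*.

*Definition 2.2:* **(Majorization [9])** For placements with the same sum, $v\succ v'$ means that $\sum_{j\le i}v_j\ge\sum_{j\le i}v'_j$ for all $i$. Two placements are *incomparable* if neither majorizes the other.

Since $\sum_j(v_j-r)^+=\max_{i\ge0}\sum_{j\le i}(v_j-r)$, we have

$$v\succ v'\quad\Longrightarrow\quad\sum_j(v_j-r)^+\ge\sum_j(v'_j-r)^+\quad\text{for all }r\ge0.\tag{1}$$

We also use the Berry–Esseen theorem [10]. For a fixed nondegenerate law with finite third absolute moment, the distribution function of the standardized sum of $u$ independent copies is uniformly within $O(u^{-1/2})$ of the standard normal distribution function $\Phi$.

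## III. Problem Formulation

### A. Observation Model

The intruder's position is uniform on $\{1,\dots,N\}$, where $N\ge2$. Given this position, the sensors act independently. Each raises an alarm with probability $p$ if the intruder is at its point, and with probability $q$ otherwise. A fusion center sees all outputs and names one point. Its least possible error probability under placement $v$ is $P_e(v)$.

We assume throughout that $0<q<p<1$. Complementing the outputs reduces $p<q$ to this case, and all placements tie when $p=q$. Under our assumption,

$$b<1<a,\qquad qa+\bar qb=1,\qquad q\bar q(ab-1)=(p-q)(\bar q-p).\tag{2}$$

### B. Likelihood Ratios

Let $Q$ be the law under which all sensors alarm independently with probability $q$, and let $E$ denote expectation under $Q$. A block of $u$ sensors with $S$ alarms has likelihood ratio

$$L_u=a^Sb^{u-S}.$$

Write $L^{(j)}$ for the ratio at point $j$, which is $1$ if the point is empty. When the intruder is at $j$, the observations have density $L^{(j)}$ with respect to $Q$. The maximum a posteriori rule therefore gives

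$$F(v):=N\,(1-P_e(v))=E\max_jL^{(j)}.$$

We also use

$$G(v):=E\max\{1,\max_jL^{(j)}\},$$

which depends only on the block sizes. We have $F(v)=G(v)$ whenever some point is empty. For singletons,

$$G(1^m)=a-(a-1)\bar q^{\,m}.\tag{3}$$

### C. Problem Statement

Given $(M,N,p,q)$, we seek the placements that attain $P_e^*=\min_vP_e(v)$, or equivalently that maximize $F$.

## IV. Characterization of the Optimal Solution

*Definition 4.1:* **(Optimality)** A placement is *optimal* at $(p,q)$ if it attains $P_e^*$. It is *strictly optimal* if no other placement does.

***Theorem 4.1:*** Let $0<q<p<1$ and $N\ge2$.

**(a)** If $M=kN$ with $k\ge1$ an integer, then

$$P_e(k,\dots,k)=P_e(k,\dots,k,k-1)\ \ge\ P_e(k+1,k,\dots,k,k-1),$$

where the middle placement uses only $M-1$ sensors. The inequality is strict unless $N=2$ and $p+q=1$. In that case all placements of $M$ sensors tie.

**(b)** If $M=N\ge4$, then $(2,1,\dots,1,0)$ is optimal if and only if

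$$2(1-q)^{N-3}\ge\max\{p,1-q\}.$$

**(c)** If $2\le M<N$, then the uniform placement $(1^M)$ is optimal if and only if

$$2(1-q)^{M-1}\ge\max\{p,1-q\}.$$

In (b) and (c), the placement is strictly optimal if and only if the inequality is strict.

*Proof:* Step 1 proves (a). Step 2 bounds the effect of splitting a block in an arbitrary placement. Step 3 orders the placements $(u,1^{M-u})$. Steps 4 and 5 combine these facts to prove (c) and (b).

**Step 1: The value of one sensor.** Suppose that a point has likelihood ratio $L$, and that the largest ratio at the other points is $T$. Adding a sensor at this point increases $F$ by

$$E\big[q\max\{aL,T\}+\bar q\max\{bL,T\}-\max\{L,T\}\big].$$

By (2) and convexity, the integrand is nonnegative. It is positive exactly when $bL<T<aL$.

Start from $(k,\dots,k,k-1)$ and add a sensor at the last point. Then $bL$ and $aL$ are consecutive terms of the sequence $b^k(a/b)^i$, $i=0,1,\dots$, and $T$ is also a term of this sequence. The gain is therefore zero, which proves the equality in (a).

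Now add the sensor at the first point instead. In each of the following cases, an event of positive probability has $b<T/L<a$.

- If $N\ge3$, then $T/L=1$ when all sensors alarm.
- If $N=2$ and $ab<1$, then $T/L=1/a$ when all sensors alarm.
- If $N=2$ and $ab>1$, then $T/L=1/b$ when all sensors are silent.

By (2), the remaining case is $N=2$ and $p+q=1$. There the complemented output of a sensor at one point has, under each hypothesis, the law of a sensor at the other point. All placements then tie. This proves (a).

**Step 2: Splitting a block.** For $u\ge2$, put

$$R_u=E(L_u-a)^+,\qquad C_u=E\big[(a-\max\{L_u,1\})^+;\,S\ge1\big],\qquad t_u=\max\{1,ab^{u-1}\}<a.$$

Let $v$ have a block of size $u$, and form $v'$ by replacing this block with $u$ singletons. Let $T$ be the maximum of $1$ and the ratios of the other blocks. Then $G(v)-G(v')=E\Delta_u(T)$, where for $t\ge1$

$$\Delta_u(t)=E\big[\max\{L_u,t\}-\max\{a,t\};\,S\ge1\big].$$

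For $t\ge a$ we have $\Delta_u(t)=E(L_u-t)^+\le R_u$. For $1\le t\le a$,

$$\Delta_u(t)=R_u-E\big[(a-\max\{L_u,t\})^+;\,S\ge1\big]\le R_u.$$

On $\{S\ge1\}$ we have $L_u\ge ab^{u-1}$, so $\Delta_u(t)=R_u-C_u$ for $1\le t\le t_u$. Hence

$$G(v)-G(v')\le R_u-C_u\,Q(T\le t_u).\tag{4}$$

If all other blocks are singletons, then $T\in\{1,a\}$ and (4) is an equality. Thus

$$H_M(u):=G(u,1^{M-u})-G(1^M)=R_u-\bar q^{\,M-u}C_u.\tag{5}$$

Direct evaluation gives $R_2=p(p-q)$ and $C_2=2q\bar q(a-t_2)=2\bar q\,p(p-q)/\kappa$. Therefore

$$H_M(2)=p(p-q)\left(1-\frac{2\bar q^{\,M-1}}{\kappa}\right).\tag{6}$$

**Step 3: Ordering the placements $(u,1^{M-u})$.** Fix $n\ge2$, and put

$$\Psi=R_{n+1}-R_n,\qquad\Gamma=C_{n+1}-\bar qC_n.$$

We claim that $\Gamma>0$ and

$$2\bar q^{\,n-2}\,\Psi\le\kappa\,\Gamma,\tag{7}$$

where for $n=2$ we assume in addition that $p\le2\bar q$.

Conditioning on the first $n$ sensors gives $\Psi=E\psi(L_n)$ and $\Gamma=E\gamma(L_n)$, where

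$$\begin{aligned}\psi(x)&=q(ax-a)^++\bar q(bx-a)^+-(x-a)^+,\\ \gamma(x)&=q(a-\max\{ax,1\})^++\bar q\big[(a-\max\{bx,1\})^+-(a-\max\{x,1\})^+\big].\end{aligned}$$

The restriction $S\ge1$ has been dropped from the square bracket because that bracket vanishes for $x\le1$.

Both functions vanish for $x\ge a/b$. For $x\le1$ we have $\psi(x)=0$ and $\gamma(x)=\min\{p(1-x),p-q\}$. For $1\le x\le a/b$,

$$\begin{aligned}\psi(x)&=\min\{p(x-1),\ \bar q(a-bx)\}\le(p-q)\min\{x,a\},\\ \gamma(x)&=\bar q\big(\min\{x,a\}-\max\{bx,1\}\big)=\bar q\min\{x-1,\ a-bx,\ (1-b)x,\ a-1\}.\end{aligned}\tag{8}$$

The inequality in (8) holds because $\psi$ peaks at $x=a$, and $p(x-1)\le(p-q)x$ for $x\le a$. Note that $(p-q)x=\bar q(1-b)x$ and $(p-q)a=p(a-1)$. So $\psi(x)$ is at most $\kappa$ times each of the four entries of the last minimum, and $\psi\le\kappa\gamma/\bar q$.

Write $x_i=a^ib^{n-i}$ and $Q_i=\binom niq^i\bar q^{\,n-i}$. Let $s\in\{1,\dots,n\}$ be the least index with $x_s>1$. Then $x_s$ is the only value of $L_n$ in $(1,a/b]$. It follows that

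$$\Psi=Q_s\psi(x_s),\qquad\Gamma=A+Q_s\gamma(x_s),\qquad A:=\sum_{i<s}Q_i\min\{p(1-x_i),p-q\}>0.$$

In particular, $\Gamma>0$ and $\kappa\Gamma/\bar q\ge\kappa A/\bar q+\Psi$. Since $1+\bar q^{\,2n-6}\ge2\bar q^{\,n-3}$, for $n\ge3$ it suffices to prove

$$\bar q^{\,2n-6}\,\Psi\le\kappa A/\bar q.\tag{9}$$

Cases A to C prove (9). Cases D and E treat $n=2$.

**Case A: $n\ge3$ and $s\ge(n+1)/2$.** Here $Q_s\le Q_{s-1}q/\bar q$. By (8) and $bx_s=ax_{s-1}$,

$$\Psi\le Q_{s-1}\min\{p(1-x_{s-1}),\ p(p-q)/\bar q\}\le\kappa A/\bar q,$$

which implies (9).

In Cases B to D we have $s\le n/2$, so $1<x_s\le(ab)^s$. By (2), this gives $p<\bar q$ and $\kappa=\bar q>1/2$. In these cases put $z=p/\bar q\in(0,1)$.

**Case B: $n\ge3$ and $s=1$.** Let $f_j=pb^{j-1}-q$. Since $f_j\le p-q$,

$$f_{j+1}=bf_j-\frac q{\bar q}(p-q)\le\Big(b-\frac q{\bar q}\Big)f_j=(1-z)f_j.$$

Hence $f_n\le(p-q)(1-z)^{n-1}$, and (8) gives

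$$\Psi\le Q_1\,p(x_1-1)=np\,\bar q^{\,n-1}f_n\le\bar q^{\,n}(p-q)\,nz(1-z)^{n-1}.$$

The right side is at most $\bar q^{\,n}(p-q)$. It is also at most $\bar q^{\,n}p(1-b^n)$, because $(p-q)z=p(1-b)$ and

$$n(1-z)^{n-1}\le nb^{n-1}\le\frac{1-b^n}{1-b}.$$

Thus $\Psi\le A$, which implies (9).

**Case C: $2\le s\le n/2$.** Now $x_0\le b/a<1/a$, so $A\ge\bar q^{\,n}(p-q)$. It suffices to show that $\Psi\le\bar q^{\,6-n}(p-q)$. By (8),

$$\Psi\le(p-q)Q_sx_s=(p-q)\binom nsp^s(1-p)^{n-s}.$$

This settles $n\ge6$. For $n=5$ we have $s=2$, and $10p^2(1-p)^3\le216/625<\bar q$. For $n=4$ we again have $s=2$, and

$$\Psi\le Q_2\,p(x_2-1)=6(p-q)\,p(\bar q-p)\,\big(p(1-p)+q\bar q\big)\le6(p-q)\cdot\frac{\bar q^{\,2}}4\cdot\frac12<\bar q^{\,2}(p-q).$$

**Case D: $n=2$ and $p<\bar q$.** Here $s=1$, and

$$\Psi=2p(p-q)(\bar q-p),\qquad\Gamma=\bar q^{\,2}\min\{p(1-b^2),p-q\}+2q\bar q^{\,2}\big(ab-\max\{ab^2,1\}\big).$$

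If $ab^2\ge1$, then $\Gamma=p(p-q)(4-3p-q)$, and

$$\bar q\,\Gamma-2\Psi=p(p-q)\big(4p-\bar q(3p+q)\big)>0.$$

If $ab^2<1$, then $\Gamma=(p-q)\bar q(3\bar q-2p)$. We use $p+\bar q>1$ and $6z-4z^3\le2\sqrt2<3$ to obtain

$$\frac{2\Psi}{p-q}\le4p(\bar q^{\,2}-p^2)=\bar q^{\,3}(4z-4z^3)<\bar q^{\,3}(3-2z)=\frac{\bar q\,\Gamma}{p-q}.$$

**Case E: $n=2$ and $p\ge\bar q$.** Here $s=2$ and $\kappa=p$. With $d=p-\bar q$, equations (2) and (8) give

$$\Psi=(p-q)\,pd,\qquad\Gamma=(p-q)\big(\bar q^{\,2}+3\min\{pd,q\bar q\}\big).\tag{10}$$

We must show that $2d\le\bar q^{\,2}+3\min\{pd,q\bar q\}$. First, $p+\bar q>1$ gives

$$\bar q^{\,2}+3pd-2d\ge\bar q^{\,2}+3pd-2d(p+\bar q)=p^2-3p\bar q+3\bar q^{\,2}>0.$$

Second, $p<1$ and the assumption $p\le2\bar q$ give $d\le\min\{q,\bar q\}$. The quantity

$$\bar q^{\,2}+3q\bar q=\bar q(1+2q)=1+q(1-2q)$$

is at least $2\bar q$ if $q\ge1/2$, and at least $1\ge2q$ if $q\le1/2$. In both cases it is at least $2d$. This completes the proof of (7).

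By (5) and (7), for $2\le n<M$ and $p\le2\bar q$,

$$H_M(n+1)-H_M(n)=\Psi-\bar q^{\,M-n-1}\Gamma\le\tfrac12\,\Gamma\,\bar q^{\,2-n}\big(\kappa-2\bar q^{\,M-3}\big).\tag{11}$$

**Step 4: Proof of (c).** Since $M<N$, we have $F=G$ for every placement. By (6), the placement $(2,1^{M-2})$ beats $(1^M)$ if $2\bar q^{\,M-1}<\kappa$, and ties with it if equality holds.

Suppose that $2\bar q^{\,M-1}\ge\kappa$. Then $p\le2\bar q$ and $2\bar q^{\,M-3}\ge\kappa$. By (6) and (11),

$$2\bar q^{\,M-1}\ge\kappa\quad\Longrightarrow\quad H_M(u)\le H_M(2)\le0\quad\text{for }2\le u\le M.\tag{12}$$

Take any placement with a block of size $u\ge2$. If all sensors outside this block are silent, then $T=1$. So $Q(T\le t_u)\ge\bar q^{\,M-u}$, and (4) gives $G(v)-G(v')\le H_M(u)\le0$. Splitting the blocks one at a time leads to $(1^M)$ and never decreases $G$. If $2\bar q^{\,M-1}>\kappa$, then $H_M(2)<0$ and every split increases $G$ strictly. This proves (c).

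**Step 5: Proof of (b).** By (a), the placement $(1^N)$ is not optimal. Every other placement has an empty point. It therefore suffices to maximize $G$ over placements whose largest block has size $r\ge2$.

First let $r=2$. We apply Step 2 to a block of size two, where the other blocks are $(2^j,1^{m-2})$. If one of the $j$ pairs has two alarms, then $T=a^2$ and $\Delta_2(T)=0$. Otherwise $T=a$ if some singleton alarms, and $T\le t_2$ if none does. Hence, for $m\ge2$,

$$G(2^{j+1},1^{m-2})-G(2^j,1^m)=(1-q^2)^jH_m(2).\tag{13}$$

Take $j=1$ and $m=N-2$. By (6), the placement $(2,2,1^{N-4})$ beats $(2,1^{N-2})$ if $2\bar q^{\,N-3}<\kappa$, and ties with it if equality holds. This proves both necessity statements.

Assume from now on that $2\bar q^{\,N-3}\ge\kappa$. Then (13) is nonpositive for every $m\le N-2$, and it is negative if the assumed inequality is strict. This settles $r=2$.

Let $r\ge3$, and suppose there is another block of size $u$ with $2\le u\le r$. Then $N\ge5$. Since $\kappa\ge\bar q$, we have $\bar q^{\,N-4}\ge1/2$, and so $q\le1/2$.

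Consider the event that the block of size $r$ has at most one alarm and all sensors outside the two blocks are silent. On this event, the variable $T$ for the block of size $u$ satisfies $T\le\max\{1,ab^{r-1}\}\le t_u$. Therefore

$$Q(T\le t_u)\ge\bar q^{\,N-u-1}\big(1+(r-1)q\big)\ge\bar q^{\,N-u-2}\cdot\bar q(1+2q)\ge\bar q^{\,N-u-2}.$$

By (4), and by (12) with $M$ replaced by $N-2$,

$$G(v)-G(v')\le H_{N-2}(u)\le0.$$

We may thus split every block except one of size $r$ without decreasing $G$. This leads to $(r,1^{N-r})$.

Finally, $p\le\kappa\le2\bar q^{\,N-3}\le2\bar q$, so (11) applies with $M=N$. It gives $G(r,1^{N-r})\le G(2,1^{N-2})$, with strict inequality if $2\bar q^{\,N-3}>\kappa$. This proves (b). ∎

The equality and weak inequality in (a) extend to all $(p,q)\in[0,1]^2$ by continuity and complementation. The case $k=1$ then gives [1, Theorem 4.1]. Under our standing assumption, (3) and (6) also give the exact difference in that case:

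$$N\big[P_e(1^N)-P_e(2,1^{N-2},0)\big]=(p-q)\Big[p\big(1-\bar q^{\,N-2}\big)+\bar q^{\,N-2}\,|1-p-q|\Big].$$

For $N=4$, part (b) reduces to $p\le2(1-q)$, the region obtained by enumeration in [1]. Letting $q\to0$ in (b) gives the optimality of $(2,1,\dots,1,0)$ without false alarms, in agreement with [2].

The proof also settles the two sizes not covered by (b). For $M=N=2$, the placement $(2,0)$ is always optimal, by (a). For $M=N=3$, we have $G(3)-G(2,1)=\Psi-\Gamma$ with $n=2$. Case D and the identities (10), which do not require $p\le2\bar q$, show that $(2,1,0)$ is optimal exactly when $p(p+q-1)\le(1-q)(1+2q)$.

For fixed $p$ and $q$, the condition in (b) fails once $N$ is large. The next result determines the best performance in that regime. Put

$$D=p\ln a+(1-p)\ln b>0,\qquad V=p(1-p)\ln^2(a/b).$$

***Theorem 4.2:*** Fix $0<q<p<1$ and an integer $k\ge1$. As $M\to\infty$, uniformly over $N\ge M/k$,

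$$1-P_e^*=\frac{DM}{N\ln M}\left(1-(1+o(1))\sqrt{\frac{V\ln\ln M}{D\ln M}}\right).$$

*Proof:* Put $\ell=\ln M$ and $\eta=\sqrt{V\ln\ell/(D\ell)}$, so that $\ell^{-1/2}=o(\eta)$. Let $\pi_u(t)=E[L_u;L_u>t]$. This is the probability that $L_u>t$ when the intruder is at the block. Under that law, $\ln L_u$ is a sum of $u$ independent, identically distributed terms with mean $D$ and variance $V$.

**Lower bound.** Use $n=\lfloor M/u\rfloor$ blocks of size $u=\lceil(1+\eta)\ell/D\rceil$, and ignore any remaining sensors. For large $M$ we have $n\le N$. Declare the first block whose ratio exceeds $M$, if there is one.

We have $(uD-\ell)^2/(uV)\ge\ln\ell-o(1)$. The Berry–Esseen theorem then gives $\pi_u(M)=1-O(\ell^{-1/2})$. By Markov's inequality, the probability that some block without the intruder has ratio above $M$ is at most $n/M=O(1/\ell)$. Hence

$$N(1-P_e^*)\ge n\big(1-O(\ell^{-1/2})\big)=\frac{DM}{\ell}\big(1-\eta+o(\eta)\big).$$

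**Upper bound.** Let $t=M/\ell^2$ and $\ell'=\ln t=\ell(1-o(\eta))$. For large $M$, every placement satisfies

$$F(v)\le t+\sum_{j:v_j>0}\pi_{v_j}(t)\le t+M\sup_{u\ge1}\frac{\pi_u(t)}u.$$

Fix $\varepsilon\in(0,1)$ and write $uD=(1+y)\ell'$. There are three ranges of $y$.

- If $y\ge(1-\varepsilon)\eta$, then $\pi_u(t)/u\le(D/\ell')/(1+(1-\varepsilon)\eta)$.
- If $y\le-\eta$, then Chebyshev's inequality gives $\pi_u(t)/u\le V/(\eta\ell')^2=o(1/\ell)$.
- Otherwise $u$ is of order $\ell$, and $(uD-\ell')/\sqrt{uV}\le(1-\varepsilon)\sqrt{\ln\ell}$. For large $M$, the Berry–Esseen theorem gives
$$1-\pi_u(t)\ge\Phi\big(-(1-\varepsilon)\sqrt{\ln\ell}\big)-O(\ell^{-1/2})=\ell^{-(1-\varepsilon)^2/2+o(1)}\ge3\eta.$$
Hence $\pi_u(t)/u\le(D/\ell')(1-3\eta)/(1-\eta)\le(D/\ell')(1-2\eta)$.

Since $t=o(\eta M/\ell)$, we obtain $F(v)\le(DM/\ell)(1-(1-\varepsilon)\eta+o(\eta))$. Letting $\varepsilon\to0$ completes the proof. ∎

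The uniform placement of $kN$ sensors has $F\le a^k$, and $F\to a^k$ as $N\to\infty$. The optimal success probability therefore exceeds the uniform one by a factor asymptotic to $kDN/(a^k\ln N)$.

## V. A Majorization Approach

Fix $M\le N$. A *set of optimal placements* is a set that contains an optimal placement for every $(p,q)$. Conjecture 5.1 of [1] asserts that some such set is totally ordered by majorization.

Both boundaries in Theorem 4.1 lie at $q\sim(\ln2)/M$, so we examine the scale $q=\mu/M$. Number the sensors of a placement $1,\dots,M$, block by block, starting with the smallest blocks. Let $\sigma_i$ be the size of the block that contains sensor $i$. For integers $u\ge1$ and real $t\ge0$, define

$$h_u(t)=\frac{\Pr\{\mathrm{Bin}(u,p)\ge2\}}u+p(1-p)^{u-1}e^{-t},\qquad h^*(t)=\max_{u\ge1}h_u(t).$$

The maximum exists because $0<h_u(t)\le\Pr\{\mathrm{Bin}(u,p)\ge1\}/u\le1/u$.

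***Theorem 5.1:*** Let $(p,\mu)$ range over a compact subset of $(0,1)\times(0,\infty)$. Let $q=\mu/M$ and $N\ge M$. As $M\to\infty$,

$$N(1-P_e^*)=\sum_{i=1}^Mh^*(\mu i/M)+O(1),$$

and every optimal placement satisfies

$$\sum_{i=1}^M\big[h^*(\mu i/M)-h_{\sigma_i}(\mu i/M)\big]=O(1).\tag{14}$$

The implied constants depend only on the compact set.

*Proof:* We have $F=G$, except for $(1^N)$ when $M=N$. In that case Theorem 4.1(a) and (3) give $G-F=(p-q)\bar q^{\,N-1}\in(0,1)$. So an optimal placement maximizes $G$ to within $1$.

**Step 1: Optimal blocks are bounded.** We have $R_u\le EL_u=1$. Keeping only the term $S=1$ in $C_u$ gives

$$C_u\ge uq\bar q^{\,u-1}(a-t_2)\ge u\bar q^{\,u-1}p(p-q).$$

By (4), any block of size $u\ge2$ in an optimal placement satisfies $u\,\bar q^{\,M-1}p(p-q)\le2$. Since $\bar q^{\,M-1}\to e^{-\mu}$ uniformly, such sizes are bounded by a constant $K$. We enlarge $K$ so that $1/K<pe^{-\mu}$ on the compact set. Then, for $0\le t\le\mu$, every maximizer of $h_u(t)$ is also at most $K$.

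**Step 2: Evaluation of $G$.** Take any placement with blocks of size at most $K$. Select the first block, in the above numbering, that has the largest ratio, provided this ratio exceeds $1$. Then

$$G(v)=Q(\text{no block is selected})+\sum_j\Pr\{j\text{ is selected}\mid\text{the intruder is at block }j\}.$$

For large $M$ we have $ab^K>1$, so a block with $s$ alarms has its ratio in $(a^{s-1},a^s]$. The rule thus prefers blocks with more alarms. Among blocks with equally many alarms it prefers the earliest, since $b<1$.

Let the intruder be at a block of size $u$ that is preceded by $m$ sensors. The probability that some other block has at least two alarms is at most $KMq^2=O(1/M)$. Outside this event, the intruder's block is selected in exactly two situations: it has at least two alarms, or it has one alarm and the $m$ preceding sensors are silent. Its selection probability is therefore

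$$\Pr\{\mathrm{Bin}(u,p)\ge2\}+up(1-p)^{u-1}\bar q^{\,m}+O(1/M)=\sum_{i=m+1}^{m+u}h_u(\mu i/M)+O(1/M).$$

Summing over the blocks gives

$$G(v)=\sum_{i=1}^Mh_{\sigma_i}(\mu i/M)+O(1).\tag{15}$$

**Step 3: A matching placement.** Let $u^*(t)$ be the least maximizer of $h_u(t)$. For $u'>u$, the difference $h_{u'}(t)-h_u(t)$ increases strictly with $t$. Hence $u^*$ is nondecreasing.

Let $m_u$ be the number of indices $i$ with $u^*(\mu i/M)=u$. Form $\lfloor m_u/u\rfloor$ blocks of size $u$ for each $2\le u\le K$, and make all other sensors singletons. The rounding moves each boundary between block sizes by at most $K^2$ indices. So $\sigma_i=u^*(\mu i/M)$ for all but $O(1)$ indices.

By (15), this placement has $G=\sum_ih^*(\mu i/M)+O(1)$. An optimal placement does at least as well up to $O(1)$, and by Step 1 it also satisfies (15). Since $h_{\sigma_i}\le h^*$, both assertions follow. ∎

***Theorem 5.2:*** There are absolute constants $c>0$ and $M_0$ such that, for all $N\ge M\ge M_0$, every set of optimal placements contains at least $c\sqrt M$ pairwise incomparable placements. In particular, Conjecture 5.1 of [1] is false for all sufficiently large $M$ and all $N\ge M$.

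*Proof:* For $\beta\in[0.8,0.9]$, set

$$\alpha=1-\beta,\qquad\mu=\frac{\ln2}\alpha,\qquad\theta=e^{-\beta\mu}\in[2^{-9},2^{-4}],\qquad p=\frac{3-6\theta}{4-6\theta},\qquad q=\frac\mu M.$$

The pairs $(p,\mu)$ form a compact set, and $0.7<p<0.75$. Since $\theta=(3-4p)/(6(1-p))$, for $0\le x\le1$ we have

$$\begin{aligned}h_1(\mu x)-h_2(\mu x)&=p^2\big(e^{-\mu x}-e^{-\mu\alpha}\big),\\ h_2(\mu x)-h_3(\mu x)&=p^2(1-p)\big(e^{-\mu x}-e^{-\mu\beta}\big).\end{aligned}$$

Moreover, $h_3\ge p^2(1-2p/3)>0.26$, while $h_u\le0.25$ for $u\ge4$.

Consequently $u^*(\mu x)$ equals $1$ on $[0,\alpha]$, $2$ on $(\alpha,\beta]$, and $3$ on $(\beta,1]$. The same relations give an absolute constant $c_1>0$ such that

$$h^*(\mu x)-h_u(\mu x)\ge c_1\min\{|x-\alpha|,|x-\beta|\}\qquad\text{whenever }u\ne u^*(\mu x).$$

Let $v^\beta$ be any optimal placement for these parameters. Only $O(\sqrt M)$ indices $i$ have $i/M$ within $M^{-1/2}$ of $\alpha$ or $\beta$. Every other index with $\sigma_i\ne u^*(\mu i/M)$ contributes at least $c_1M^{-1/2}$ to the sum in (14), whose terms are nonnegative. Hence $\sigma_i=u^*(\mu i/M)$ for all but $O(\sqrt M)$ indices.

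It follows that, uniformly in $\beta$,

$$\begin{aligned}\sum_j(v^\beta_j-1)^+&=\sum_i\Big(1-\frac1{\sigma_i}\Big)=M\Big(\frac16+\frac\beta3\Big)+O(\sqrt M),\\ \sum_j(v^\beta_j-2)^+&=\sum_i\Big(1-\frac2{\sigma_i}\Big)^+=M\,\frac{1-\beta}3+O(\sqrt M).\end{aligned}$$

Let $C$ be a sufficiently large absolute constant, and suppose that $\beta'-\beta\ge C/\sqrt M$. Passing from $v^\beta$ to $v^{\beta'}$ then strictly increases the first sum and strictly decreases the second. By (1), the two placements are incomparable. A grid of spacing $C/\sqrt M$ in $[0.8,0.9]$ gives the required family. ∎

The argument applies to every choice of optimal placements, so no way of breaking ties restores the conjecture. It does not identify the smallest $M$ for which the conjecture fails.

## VI. Examples

***Example 6.1:*** Let $p=3/4$ and $q=1/4$, so that $a=3$ and $b=1/3$. By Theorem 4.1(b), for $M=N\ge4$ the placement $(2,1,\dots,1,0)$ is optimal exactly when $N\le6$. Equations (3), (5) and (13) give the following values of $N(1-P_e)$ on the two sides of this threshold.

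| $M=N$ | $(1^N)$ | $(2,1^{N-2})$ | $(2,2,1^{N-4})$ | $(3,1^{N-3})$ |
|---|---|---|---|---|
| 6 | 2.525 | 2.782 | 2.738 | 2.663 |
| 7 | 2.644 | 2.930 | 2.985 | 2.841 |

***Example 6.2:*** Let $p=0.9$ and $q=0.01$, and note that $0.99^{68}>1/2>0.99^{69}$. For $M=N\ge4$, the placement $(2,1,\dots,1,0)$ is strictly optimal when $N\le72$ and is not optimal when $N\ge73$. For $2\le M<N$, the uniform placement is strictly optimal when $M\le70$ and is not optimal when $M\ge71$.

***Example 6.3:*** Take $\beta=0.8$ and $\beta=0.9$ in the proof of Theorem 5.2. Every optimal placement has the following counts, up to $O(\sqrt M)$.

| $p$ | $q$ | Occupied points | Blocks of size three |
|---|---|---|---|
| $21/29$ | $(5\ln2)/M$ | $17M/30$ | $M/15$ |
| $765/1021$ | $(10\ln2)/M$ | $16M/30$ | $M/30$ |

The first placement covers more points than the second, and it also has more blocks of size three. Majorization cannot rank the two.

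## VII. Conclusions

For binary sensors with $0<P_F<P_D<1$, a uniform placement of $kN$ sensors contains a redundant sensor. Moving that sensor strictly reduces the error, unless $N=2$ and $P_D+P_F=1$. The two placements compared in [1] now have explicit optimality regions for every problem size. For fixed $k,P_D,P_F$, the success probability of the uniform placement is smaller than the optimum by a factor of order $N/\ln N$. For large $M\le N$, the optimal placements cannot be ordered by majorization. Finding the smallest such $M$, and the exact optimum at all remaining finite parameters, are open problems.

## References

[1] W. A. Malik, N. C. Martins, and A. Swami, "Optimal sensor placement for intruder detection," arXiv:1109.5466, 2011.

[2] K. P. Tognetti, "An optimal strategy for a whereabouts search," *Operations Research*, vol. 16, no. 1, 1968.

[3] J. B. Kadane, "Optimal whereabouts search," *Operations Research*, vol. 19, no. 4, 1971.

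[4] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Transactions on Automatic Control*, vol. 58, no. 10, 2013.

[5] K. Cohen and Q. Zhao, "Active hypothesis testing for quickest anomaly detection," arXiv:1403.1023, 2014.

[6] M. Grabchak, X. Li, and I. M. Sonin, "The test and find model," arXiv:2608.29390, 2026.

[7] R. E. Bechhofer and R. V. Kulkarni, "Closed adaptive sequential procedures for selecting the best of $k\ge2$ Bernoulli populations," in *Statistical Decision Theory and Related Topics III*, Academic Press, 1982.

[8] S. Verdú, "On channel capacity per unit cost," *IEEE Transactions on Information Theory*, vol. 36, no. 5, 1990.

[9] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
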